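# Quadratic optimization over submodular constraints with few concave terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of a separable quadratic function of $n$ variables over submodular constraints when $k$ of the quadratic coefficients are negative. For continuous variables we reduce the problem to $2^k+1$ convex problems and a shortest path computation in the $k$-cube. This takes $2^kn^{O(1)}$ operations and is strongly polynomial for $k=O(\log n)$. If no quadratic coefficient is zero, the running time is $O(2^kNM\log(N^2/M))$ for the *Network* problem on $N$ nodes and $M$ arcs, and $O(2^kn(k+\log n))$ for the *Tree* and *Nested* problems. The factor $2^k$ is necessary for deterministic algorithms with a rank oracle. For *Network*, its base cannot be lowered unless the Strong Exponential Time Hypothesis fails. In integers, the problem is NP-hard already for $k=1$ and a single budget constraint. It is again solvable in $2^kn^{O(1)}$ operations, using the floor function, when all positive quadratic coefficients are equal.

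*Keywords:* Indefinite quadratic programming; Submodular constraints; Resource allocation; Parametric minimum cut; Fixed-parameter tractability

## 1. Introduction

This paper concerns exact algorithms for resource allocation when the quadratic objective is not convex. Let $r$ be a submodular rank function on $E=\{1,\dots,n\}$, and write $x(A)=\sum_{j\in A}x_j$. The *indefinite quadratic allocation problem* is

$$
\begin{aligned}
(IQ)\qquad \min\quad &\sum_{j\in E}a_jx_j+\tfrac12b_jx_j^2\\
&x(A)\le r(A),\quad A\subseteq E\\
&x_j\ge0,\quad j\in E,
\end{aligned}
$$

where the $b_j$ may have either sign. Hochbaum and Hong [11] gave fast strongly polynomial algorithms for its main special cases under the assumption that the objective is convex. A negative $b_j$ describes an activity with economies of scale, and a model may well contain a few of these among many activities with diminishing returns. We ask how much each negative coefficient adds to the complexity. The number of negative coefficients is denoted by $k$.

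One might expect the first negative coefficient to make the problem intractable. Over general polyhedra it does, as shown by Pardalos and Vavasis [19]. With $k$ unrestricted, the problem is NP-hard even for one budget constraint and upper bounds [20].

Earlier positive results are of three kinds.

- For convex objectives there are the algorithms of Fujishige [8] and Groenevelt [9], those of [11], and Végh's algorithm for quadratic flows [25].
- For concave objectives of low rank there are exact algorithms, such as that of Onn and Rothblum [18] and those for flow and production–transportation problems [12,22]. They depend on the optimum being at a vertex, which is no longer true once strictly convex terms are present.
- For indefinite objectives, Vavasis computes local minima under one knapsack constraint [23], and approximate global minima when the number of negative eigenvalues is fixed [24]. Del Pia [5] gives an approximation algorithm for concave integer problems. Del Pia and Khajavirad [6] solve box constrained problems exactly when the interaction graph is a forest.

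We know of no earlier exact polynomial algorithm for (*IQ*), or for its network case, that allows one concave term together with arbitrarily many strictly convex ones.

Our main result is that, for continuous variables, each negative coefficient essentially doubles the work. Problem (*IQ*) reduces to $2^k+1$ convex problems and $O(2^kn(k+\log n))$ further operations. The reduction rests on a formula that expresses the optimal value through problems with at most *one* concave variable. We derive it by integrating the parametric cut capacity $\kappa(\lambda)$, whose breakpoints are computed in [11]. We also prove that the doubling cannot be avoided, unconditionally for deterministic oracle algorithms and conditionally for networks.

In the convex case, proximity theorems make the integer problem about as easy as the continuous one (see [11,17]). We show that one negative coefficient ends this correspondence. The integer problem becomes NP-hard under a single budget equation, even if the objective remains convex on the feasible set.

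Section 2 fixes the notation and the known results that we use. The formula is proved in Section 3 and turned into an algorithm in Section 4. Section 5 gives the lower bounds, and Section 6 treats integer variables.

## 2. Formulations and preliminaries

### 2.1. Formulations

We take $r$ to be a polymatroid rank function: $r(\emptyset)=0$, and $r$ is nondecreasing and submodular on all subsets of $E$. If the constraints are given by a nonnegative submodular function on a lattice of sets, one passes to this form as usual, by minimizing over supersets. Put $R=r(E)$ and assume $R>0$. The feasible set of (*IQ*) is $P(r)$. Its points with $x(E)=R$ are the *bases*, and they form the polytope $B(r)$. We write $J+j$ for $J\cup\{j\}$. Running times count arithmetic operations, comparisons and evaluations of $r$.

The special cases are named as in [11].

1. In (*Network*) there is a capacitated network with $N$ nodes, $M$ arcs, one source and $n$ sinks. Variable $x_j$ is the amount delivered to sink $j$, and $r(A)$ is the maximum flow to the sinks in $A$. The supply and the upper bounds on the variables are represented by arcs.
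2. In (*Tree*) the network is a tree directed away from the source. Equivalently, the constrained sets form a laminar family.
3. Three cases of (*Tree*) have a total budget and individual upper bounds. The other constrained sets form a chain in (*Nested*), form a partition in (*GUB*), and are absent in (*SRA*).

Minimization over $P(r)$ and over $B(r)$ are equivalent. To pass from $B(r)$ to $P(r)$, subtract from all $a_j$ a constant that makes every term strictly decreasing on $[0,R]$. To pass from $P(r)$ to $B(r)$, add a slack variable of cost zero and give rank $R$ to every set containing it. Neither step changes $k$. The analysis below is carried out over $B(r)$.

Let $f_j$ be the cost of variable $j$, and put
$$K=\{j: b_j<0\},\qquad C=E\setminus K .$$
Linear terms thus belong to $C$. For $J\subseteq K$ let $r_J(A)=r(A\cup J)-r(J)$. We use two kinds of subproblems.

- $Q(J)$ has the variables in $C$. It minimizes their total cost over the bases of the restriction of $r_J$ to $C$. Its optimal value is $V(J)$.
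- $Q(J,j)$, for $j\in K\setminus J$, is defined in the same way on $C+j$. Its optimal value is $V(J,j)$.

In both, the activities in $J$ are served first and are not charged, and the other concave activities outside the subproblem are removed. Problem $Q(J)$ is convex, and $Q(J,j)$ has one concave term.

We need three facts due to Edmonds [7]. For $x\in P(r)$, the *tight* sets, those with $x(A)=r(A)$, are closed under union and intersection. The vertices of $P(r)$ are obtained by ordering a subset of $E$, giving each of its elements the increase in rank that it causes, and setting the other variables to zero. If $r$ is integer valued, the intersection of $B(r)$ with an integer box has integer vertices.

The convex subproblems are solved by known methods.

**Proposition 2.1.** (i) *If all $b_j\ge0$, then (IQ) is solvable in strongly polynomial time. For integer valued $r$, so is its integer version when the floor operation is available.*

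(ii) *If all $b_j>0$, the continuous (Network) problem is solvable in $O(NM\log(N^2/M))$ time, and the continuous (Tree) problem in $O(n\log n)$ time.*

Part (i) is the decomposition algorithm of [9], with its single-constraint subproblems solved as in [13] and its submodular minimizations as in [14]. Part (ii) is from [11].

### 2.2. The value of a convex problem as an integral

In this subsection and in Section 3 the costs need not be quadratic. Each $f_j$ is defined on $[0,R]$, vanishes at $0$, and has all its difference quotients in a fixed interval $[L,U]$. It is convex for $j\in C$ and concave for $j\in K$.

For convex $f_i$, let $c_i(\lambda)$ be the largest minimizer of $f_i(z)-\lambda z$ on $[0,R]$. With $f_i^-$ and $f_i^+$ denoting the left and right derivatives,
$$
z<c_i(\lambda)\ \Rightarrow\ f_i^+(z)\le\lambda,
\qquad\text{and, for } z>0,\qquad
f_i^-(z)\le\lambda\iff z\le c_i(\lambda). \tag{2.1}
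$$
For a quadratic term with $b_i>0$, the value $c_i(\lambda)$ is $(\lambda-a_i)/b_i$ truncated to $[0,R]$. Apart from the truncation at $R$, this is the parametric capacity of [11]. For a linear term of slope $\tau$, it is $0$ when $\lambda<\tau$ and $R$ when $\lambda\ge\tau$.

The next lemma is known in closely related forms [2,3,8]. We prove it because we need it without strict convexity or differentiability.

**Lemma 2.2.** *Let $\rho$ be a polymatroid rank function on $X$ with $\rho(X)\le R$. Let $f_i$, $i\in X$, be convex, and let $y$ minimize $\sum_i f_i(y_i)$ over $B(\rho)$. Define*
$$\kappa(\lambda)=\min_{S\subseteq X}\Big\{\rho(S)+\sum_{i\in X\setminus S}c_i(\lambda)\Big\}.$$
*Then*
$$\kappa(\lambda)=\sum_{i\in X}\min\{y_i,c_i(\lambda)\}\quad\text{for all }\lambda, \tag{2.2}$$
$$\sum_{i\in X}f_i(y_i)=U\rho(X)-\int_L^U\kappa(\lambda)\,d\lambda. \tag{2.3}$$

**Proof.** Since $y(S)\le\rho(S)$ for every $S$, the sum in (2.2) is at most $\kappa(\lambda)$.

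For each $i$ with $y_i<c_i(\lambda)$, let $T_i$ be the smallest tight set containing $i$. Consider $h\in T_i$ with $h\ne i$ and $y_h>0$. Every tight set containing $i$ contains $h$, so a small amount can be moved from $h$ to $i$ without leaving $B(\rho)$. Optimality and (2.1) give $f_h^-(y_h)\le f_i^+(y_i)\le\lambda$, and hence $y_h\le c_h(\lambda)$. This last inequality also holds when $h=i$ or $y_h=0$.

The union $S$ of the sets $T_i$ is therefore tight, with $y_h\le c_h(\lambda)$ on $S$ and $y_h\ge c_h(\lambda)$ outside $S$. The sum in (2.2) equals $\rho(S)+\sum_{h\notin S}c_h(\lambda)$, which proves (2.2).

By (2.1), $U-f_i^-(z)$ is the measure of $\{\lambda\in[L,U]: z\le c_i(\lambda)\}$. Integration over $0<z\le y_i$ gives
$$f_i(y_i)=Uy_i-\int_L^U\min\{y_i,c_i(\lambda)\}\,d\lambda .$$
Summing over $i$ gives (2.3). □

## 3. A chain formula for the optimal value

For $J\subseteq K$ define
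$$\kappa_J(\lambda)=\min_{S\subseteq C}\Big\{r(S\cup J)+\sum_{i\in C\setminus S}c_i(\lambda)\Big\}.$$
In (*Network*), this is the minimum cut capacity when the convex sinks have their parametric capacities, the sinks in $J$ are open, and the other concave sinks are closed.

An ordering $\sigma=(j_1,\dots,j_k)$ of $K$ determines the chain of sets $J_h=\{j_1,\dots,j_h\}$, $h=0,\dots,k$.

**Lemma 3.1.** *For every $\lambda$, every ordering $\sigma$ and every $I\subseteq K$,*
$$\kappa_I(\lambda)\ \ge\ \kappa_\emptyset(\lambda)+\sum_{h:\,j_h\in I}\big(\kappa_{J_h}(\lambda)-\kappa_{J_{h-1}}(\lambda)\big). \tag{3.1}$$
*Equality holds if $I$ is one of the sets $J_h$.*

**Proof.** Fix $\lambda$. If $S$ and $S'$ attain the minima for $J$ and $J'$, use $S\cup S'$ for $J\cup J'$ and $S\cap S'$ for $J\cap J'$. This shows that $J\mapsto\kappa_J$ is submodular. Hence, for $j_h\in I$,
$$\kappa_{I\cap J_h}-\kappa_{I\cap J_{h-1}}\ge\kappa_{J_h}-\kappa_{J_{h-1}}.$$
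The left-hand sides add up to $\kappa_I-\kappa_\emptyset$. If $I$ belongs to the chain, each of these inequalities is an identity. □

We first replace the concave terms by linear ones. For $t\in[L,U]^K$, let $\Phi(t)$ be the optimal value over $B(r)$ when $f_j$ is replaced by $t_jx_j$ for every $j\in K$. Let $\Phi_{J,j}(\tau)$ be the optimal value of $Q(J,j)$ when $f_j$ is replaced by $\tau x_j$.

The next lemma shows that $\Phi$ is a minimum of separable functions of $t$. For $C=\emptyset$, this is the description of linear optimization over $B(r)$ by greedy vectors [7,16].

**Lemma 3.2.** *For $\tau\in[L,U]$ and $t\in[L,U]^K$,*
$$\Phi_{J,j}(\tau)-V(J)=U\big(r(C\cup J+j)-r(C\cup J)\big)-\int_\tau^U(\kappa_{J+j}-\kappa_J)\,d\lambda, \tag{3.2}$$
$$\Phi(t)=V(\emptyset)+\min_\sigma\sum_{h=1}^k\big(\Phi_{J_{h-1},j_h}(t_{j_h})-V(J_{h-1})\big). \tag{3.3}$$

**Proof.** All the problems involved are convex, so Lemma 2.2 applies to them. In the minimum defining $\kappa$, an element of capacity $0$ may be left out of $S$, because the rank is nondecreasing. An element of capacity $R$ may be put into $S$, because no rank exceeds $R$. The function $\kappa$ of Lemma 2.2 is therefore:

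- $\kappa_J(\lambda)-r(J)$ for $Q(J)$;
- $\kappa_J(\lambda)-r(J)$ when $\lambda<\tau$, and $\kappa_{J+j}(\lambda)-r(J)$ when $\lambda\ge\tau$, for the linearized $Q(J,j)$;
- $\kappa_{I(\lambda)}(\lambda)$ for the whole linearized problem, where $I(\lambda)=\{j\in K:t_j\le\lambda\}$.

The first two items and (2.3) give (3.2).

Now fix $\sigma$, and add (3.2) along its chain to $V(\emptyset)=Ur(C)-\int_L^U\kappa_\emptyset\,d\lambda$. The result is
$$UR-\int_L^U\Big(\kappa_\emptyset+\sum_{h:\,j_h\in I(\lambda)}(\kappa_{J_h}-\kappa_{J_{h-1}})\Big)d\lambda .$$
By (3.1), this is at least $UR-\int_L^U\kappa_{I(\lambda)}(\lambda)\,d\lambda=\Phi(t)$. If $\sigma$ lists $K$ in nondecreasing order of $t_j$, then every $I(\lambda)$ belongs to its chain, and equality holds. □

An ordering that does not sort $t$ can only overestimate $\Phi(t)$. We may therefore optimize the $k$ slopes independently, without requiring them to agree with the ordering.

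**Theorem 3.3.** *Let $f_j$ be convex for $j\in C$ and concave for $j\in K$, with bounded slopes as in Subsection 2.2. The minimum $V^*$ of $\sum_jf_j(x_j)$ over $B(r)$ is*
$$V^*=V(\emptyset)+\min_\sigma\sum_{h=1}^k\big(V(J_{h-1},j_h)-V(J_{h-1})\big). \tag{3.4}$$

**Proof.** A concave function is the minimum of its tangent lines. So for each $j\in K$ there is a continuous function $q_j$ with
$$f_j(z)=\min_{L\le\tau\le U}\{\tau z+q_j(\tau)\},\qquad 0\le z\le R; \tag{3.5}$$
one choice is $q_j(\tau)=\max_{0\le z\le R}\{f_j(z)-\tau z\}$. For any such functions, exchanging the order of minimization gives
$$V^*=\min_{t}\Big\{\Phi(t)+\sum_{j\in K}q_j(t_j)\Big\},\qquad
V(J,j)=\min_\tau\{\Phi_{J,j}(\tau)+q_j(\tau)\}. \tag{3.6}$$
Substitute (3.3) into the first identity. For fixed $\sigma$, the minimization over $t$ separates into $k$ univariate minimizations, and the second identity evaluates each of them. □

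Thus $V^*-V(\emptyset)$ is the length of a shortest path from $\emptyset$ to $K$ in the directed $k$-cube, where the arc from $J$ to $J+j$ has length $V(J,j)-V(J)$.

## 4. An algorithm for (*IQ*)

### 4.1. The main algorithm

We return to quadratic costs. For $j\in K$ put $q_j(\tau)=(\tau-a_j)^2/(2|b_j|)$. Then
$$\tau z+q_j(\tau)-f_j(z)=\frac{(\tau-a_j-b_jz)^2}{2|b_j|}, \tag{4.1}$$
so (3.5) holds. By (2.2), any optimal solution $y^J$ of $Q(J)$ determines the whole function $\kappa_J$:
$$\kappa_J(\lambda)=r(J)+\sum_{i\in C}\min\{y_i^J,c_i(\lambda)\}. \tag{4.2}$$
The length of an arc of the cube can therefore be computed from the convex solutions at its two ends. The shortest path is found by the subset recursion of Held and Karp [10].

**Procedure Chain**

*Step 0:* {range of slopes} Let $L$ and $U$ be the smallest and the largest of the numbers $a_j$ and $a_j+b_jR$, $j\in E$.

*Step 1:* {convex problems} For each $J\subseteq K$, find an optimal solution $y^J$ of $Q(J)$. Using (4.2), list the pieces of $\kappa_J$ from left to right.

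*Step 2:* {arc lengths} For each $J\subseteq K$ and $j\in K\setminus J$, minimize
$$g_{J,j}(\tau)=q_j(\tau)+U\big(r(C\cup J+j)-r(C\cup J)\big)-\int_\tau^U(\kappa_{J+j}-\kappa_J)\,d\lambda$$
over $[L,U]$. Let $w(J,j)$ be the minimum and $\tau(J,j)$ a minimizer.

*Step 3:* {shortest path} Set $D(\emptyset)\leftarrow0$. For nonempty $J\subseteq K$, in order of increasing size, set
$$D(J)\leftarrow\min_{j\in J}\{D(J\setminus\{j\})+w(J\setminus\{j\},j)\}.$$
Recover an ordering $(j_1,\dots,j_k)$ that attains $D(K)$, and set $t_{j_h}\leftarrow\tau(J_{h-1},j_h)$.

*Step 4:* {solution} Replace $f_j$ by $t_jx_j$ for all $j\in K$. Output an optimal solution $\bar x$ of the resulting convex problem over $B(r)$.

**Theorem 4.1.** *Procedure* **Chain** *outputs a global optimum of the continuous problem, and this optimum has $\bar x_j=(t_j-a_j)/b_j$ for $j\in K$. The procedure solves $2^k+1$ convex problems and uses $O(2^kn(k+\log n))$ other operations.*

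**Proof.** By (3.2) and (3.6), $w(J,j)=V(J,j)-V(J)$. Theorem 3.3 then gives $V(\emptyset)+D(K)=V^*$. Using (4.1), and then (3.3) with the ordering found in Step 3, we obtain
$$V^*\le\sum_{j\in E}f_j(\bar x_j)\le\Phi(t)+\sum_{j\in K}q_j(t_j)\le V(\emptyset)+D(K)=V^*.$$
So $\bar x$ is optimal. Equality in the second inequality forces $t_j=a_j+b_j\bar x_j$ for $j\in K$, by (4.1).

The $i$th term of (4.2) is linear between $a_i$ and $a_i+b_iy_i^J$ and constant on either side. If $b_i=0$, it has a single jump at $a_i$. Hence the pieces of $\kappa_J$ are listed in $O(n\log n)$ steps by sorting.

Merging the lists for $J$ and $J+j$ describes the continuous function $g_{J,j}$ by $O(n)$ quadratic pieces, in $O(n)$ steps. Each piece is minimized at an endpoint or at a stationary point. Step 2 thus takes $O(2^kkn)$ operations, and Step 3 takes $O(2^kk)$. □

**Corollary 4.2.** *The continuous problem (IQ), with $r$ given by an oracle and any number of linear terms, is solvable in $2^kn^{O(1)}$ operations. It is solvable in strongly polynomial time when $k=O(\log n)$.*

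**Proof.** Apply Proposition 2.1(i) to the convex problems. For rational data, the vectors $y^J$ have polynomial encoding length. Each $\tau(J,j)$ is an endpoint of a piece, or solves a linear equation whose coefficients are sums of $O(n)$ terms formed from these vectors and the data. Each $D(J)$ is a sum of at most $k$ arc lengths. All numbers therefore have polynomial encoding length. □

### 4.2. The problems (*Network*) and (*Tree*)

In the special cases, the convex subproblems have the same form as the original problem.

**Theorem 4.3.** *Suppose that no $b_j$ in (IQ) is zero and that $k$ of them are negative. The continuous (Network) problem is solvable in $O(2^kNM\log(N^2/M))$ steps. The continuous (Tree), (Nested), (GUB) and (SRA) problems are solvable in $O(2^kn(k+\log n))$ steps.*

**Proof.** The only linear variable is the slack added in Subsection 2.1. Eliminating it from $Q(J)$ leaves a strictly convex problem with the constraints $y\ge0$ and $y(A)\le r_J(A)$, where $A$ ranges over the sets of convex sinks.

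Send a maximum flow to the sinks in $J$, and form the residual network. The maximum residual flow to $A\cup J$ is $r_J(A)$. No sink of $J$ can be reached from the source, so this is also the maximum residual flow to $A$. Hence $Q(J)$ is a strictly convex (*Network*) problem with at most $2M$ arcs.

In Step 4, the values $\bar x_j$ for $j\in K$ are known from Theorem 4.1. Find a flow that delivers exactly these amounts. The feasible values of the remaining variables are those that can be delivered in its residual network. So Step 4 also reduces to a strictly convex (*Network*) problem.

Each convex problem thus costs one maximum flow computation and one application of Proposition 2.1(ii). The other operations are dominated by these, since $n(k+\log n)=O(NM)$.

In a tree, the required flows are found in linear time. The reversed residual arcs point toward the source and can be deleted, so each subproblem is again a (*Tree*) problem. The bound follows from Proposition 2.1(ii) and Theorem 4.1. □

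## 5. Lower bounds

The first two results show that the factor $2^k$ is needed even when there are no convex variables. The third shows that separability of the concave part is essential.

### 5.1. The oracle model

**Theorem 5.1.** *A deterministic algorithm that solves (IQ) from an oracle for $r$ needs at least $2^k-2$ evaluations in the worst case, already when $n=k$ and the objective is $-\sum_jx_j^2$.*

**Proof.** Let $r^0(A)=|A|(2k-|A|)$. Its successive increments are $\mu_s=2k-2s+1$, $s=1,\dots,k$. For a nonempty proper subset $H$ of $E$, obtain $r^H$ from $r^0$ by adding $1$ to the value at $H$.

All increments of $r^0$ are at least $1$, and for distinct $i,j\notin A$,
$$r^0(A+i)+r^0(A+j)-r^0(A)-r^0(A+i+j)=2.$$
Hence $r^H$ is nondecreasing and submodular.

The objective is concave, so its minimum is attained at a vertex. For $r^0$ the minimum is $-\sum_s\mu_s^2$. For $r^H$, order the elements of $H$ first, and let $s=|H|$. The resulting vertex has $\mu_s+1$ and $\mu_{s+1}-1$ in place of $\mu_s$ and $\mu_{s+1}$, so its objective value is lower by $6$.

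An algorithm that does not query $H$ on input $r^0$ gives the same output on input $r^H$, and that output is not optimal for $r^H$. □

### 5.2. The problem (*Network*)

Cygan et al. [4] proved the following under the Strong Exponential Time Hypothesis (SETH). For no $\varepsilon>0$ can one find the minimum size of a hitting set for $m$ subsets of a $k$-element set in time $(2-\varepsilon)^k(k+m)^{O(1)}$.

**Theorem 5.2.** *Assume SETH. For no $\varepsilon>0$ is the continuous (Network) problem solvable in time $(2-\varepsilon)^k$ times a polynomial in the input length.*

**Proof.** Let $S_1,\dots,S_m$ be nonempty subsets of $\{1,\dots,k\}$. Let $h(A)$ be the number of them that meet $A$, and let $\eta$ be the minimum size of a hitting set. Put $W=4m^2+1$.

The network has sinks $1,\dots,k$, each joined to the source by an arc of capacity $W$. For each $S_i$ there is a node, with an arc of capacity $2$ from the source and arcs of capacity $2$ to the sinks in $S_i$. Then $r(A)=W|A|+2h(A)$. Give every sink the cost $x(W+1-x)$.

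At a vertex of $P(r)$ with support $A$, we have $x_j=W+z_j$ for $j\in A$, where the $z_j$ are nonnegative integers with sum $2h(A)$. The cost of this vertex is
$$W\big(|A|-2h(A)\big)-\sum_{j\in A}z_j(z_j-1),$$
and the last sum lies in $[0,W)$. Every set $A$ is the support of a vertex.

If $A$ misses some $S_i$, adding an element of $S_i$ decreases $|A|-2h(A)$. The minimum of this quantity is therefore $\eta-2m$. It follows that $\eta=2m+\lceil V^*/W\rceil$. □

### 5.3. A nonseparable concave part

**Proposition 5.3.** *Suppose the $k$ concave terms are replaced by an arbitrary concave quadratic function of $k$ of the variables. The continuous problem is then W[1]-hard with parameter $k$, even over the bases of (GUB) and with all other terms linear.*

**Proof.** We reduce from $k$-SUM, which is W[1]-hard [1]. We use the form that asks for one number from each of $k$ lists, with a prescribed sum $s$. After a shift, list $j$ is $0=s_{j0}<s_{j1}<\dots<s_{jp}$, where $p$ may depend on $j$.

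Group $j$ consists of a variable $x_j\ge0$ and variables $0\le x_{ji}\le s_{ji}-s_{j,i-1}$ for $i=1,\dots,p$. These add up to $s_{jp}$. With $X_j=s_{jp}-x_j$, minimize
$$\sum_{j=1}^k\Big(\sum_i(s_{ji}+s_{j,i-1})x_{ji}-X_j^2\Big)+\frac1k\Big(\sum_{j=1}^kX_j-s\Big)^2 .$$
The nonlinear part involves only $x_1,\dots,x_k$, and it is concave by the Cauchy–Schwarz inequality.

For a given $X_j$, the least value of the sum over $i$ is the linear interpolation of $X_j^2$ at the points of list $j$. It is at least $X_j^2$, with equality exactly when $X_j$ is in the list. So the optimal value is zero if and only if the $k$-SUM instance has a solution. □

## 6. Integer variables

### 6.1. NP-hardness with one concave term

A single concave term can cancel the combined curvature of all the convex terms. What remains is the total rounding error, viewed as a function of a common marginal cost $\lambda$. Minimizing it resembles simultaneous Diophantine approximation, whose hardness was established by Lagarias [15]. Our reduction starts from the encoding of satisfiability by congruences due to Stockmeyer and Meyer [21].

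The following lemma builds a group of variables that penalizes one residue class. For $b>0$ write $d_b(v)=\operatorname{dist}(v,b\mathbb Z)^2$.

**Lemma 6.1.** *Let $m\ge2$ and $\alpha$ be integers, let $b=2m$, and let $\gamma\in\{0,\dots,b-1\}$ satisfy $\gamma\equiv2\alpha+m\pmod b$. Obtain the list $a_1,\dots,a_b$ from $0,1,\dots,b-1$ by replacing each of the two entries congruent to $\gamma\pm1$ by $\gamma$. For every real $\lambda$,*
$$\sum_{i=1}^b\frac{d_b(\lambda-a_i)}{2b}=\Gamma_b+\tfrac12\operatorname{dist}\big(\lambda,\mathbb Z+\tfrac12\big)^2+\max\{0,\,1-\operatorname{dist}(\lambda-2\alpha,b\mathbb Z)\},$$
*where $\Gamma_b=(b^2-1)/24-1/b$.*

**Proof.** Write $\lambda=u+\frac12+\epsilon$, with $u$ an integer and $|\epsilon|\le\frac12$. Modulo $b$, the numbers $\lambda-a$ for $a=0,\dots,b-1$ are the numbers $p+\epsilon$ for $p=\pm\frac12,\dots,\pm\frac{b-1}2$. All of these lie in $[-b/2,b/2]$. Hence
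$$\sum_{a=0}^{b-1}d_b(\lambda-a)=\frac{b(b^2-1)}{12}+b\epsilon^2 .$$

The two replacements add $2d_b(v)-d_b(v-1)-d_b(v+1)$ to this sum, where $v\equiv\lambda-\gamma\pmod b$ and $0\le v\le b$. On $[-b/2,3b/2]$ we have $d_b(z)=z^2-2b\max\{0,z-b/2\}$. The added quantity is therefore
$$-2+2b\max\{0,\,1-|v-b/2|\}.$$
Finally, $|v-b/2|=\operatorname{dist}(\lambda-2\alpha,b\mathbb Z)$, because $\gamma+b/2\equiv2\alpha\pmod b$. Division by $2b$ completes the proof. □

**Theorem 6.2.** *It is NP-hard to minimize a separable quadratic function with exactly one negative quadratic coefficient over the nonnegative integer vectors with a prescribed sum. This holds even when the function is convex on the hyperplane defined by that sum.*

**Proof.** Take an instance of 3-SAT with three distinct variables in each clause, and associate its variables with the first $\nu$ primes. For each such prime $p$, forbid the residues $2,\dots,p-1$ modulo $p$. The residues $0$ and $1$ represent truth values. For each clause, forbid the residue that falsifies it, modulo the product of its three primes.

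This gives polynomially many pairs $(\alpha,m)$, with polynomially bounded moduli $m\ge2$. By the Chinese remainder theorem, the formula is satisfiable if and only if some integer $\ell$ satisfies
$$\ell\not\equiv\alpha\pmod m\qquad\text{for every pair }(\alpha,m). \tag{6.1}$$

For each pair introduce $2m$ variables, with $b_i=2m$ and with $a_i$ as in Lemma 6.1. Number all these variables $x_1,\dots,x_{n'}$. Let $\Gamma$ be the sum of $\Gamma_{2m}$ over the pairs, and let $\Pi$ be the product of the $\nu$ primes. Put
$$R=n'\Pi,\qquad s_0=\sum_i\frac1{b_i},\qquad s_1=\sum_i\frac{a_i}{b_i}.$$
Add a variable $x_0$, impose $x_0+x_1+\dots+x_{n'}=R$, and minimize
$$F(x)=\sum_{i=1}^{n'}\frac{(a_i+b_ix_i)^2}{2b_i}-\frac{(R+s_1-x_0)^2}{2s_0}.$$
Up to an additive constant, $F$ has the required form, and the instance has polynomial size.

On the hyperplane, $R+s_1-x_0=\sum_i(a_i+b_ix_i)/b_i$. Therefore
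$$F(x)=\min_{\lambda\in\mathbb R}\sum_{i=1}^{n'}\frac{(a_i+b_ix_i-\lambda)^2}{2b_i}. \tag{6.2}$$
In particular, $F$ is convex there. We claim that a feasible integer vector with $F(x)\le\Gamma$ exists if and only if (6.1) has a solution.

Suppose $x$ is such a vector, and let $\lambda$ attain the minimum in (6.2). Since the $x_i$ are integers, $\sum_id_{b_i}(\lambda-a_i)/(2b_i)\le\Gamma$. The last two terms in Lemma 6.1 must then vanish for every pair. The first of them gives $\lambda=2\ell\pm\frac12$ for an integer $\ell$. If $\ell\equiv\alpha\pmod m$ for some pair, the second would equal $\frac12$. So $\ell$ satisfies (6.1).

Conversely, let $\ell$ satisfy (6.1). Every modulus divides $\Pi$, so we may assume $\Pi\le\ell<2\Pi$. For $\lambda=2\ell+\frac12$, the last two terms in Lemma 6.1 vanish for every pair. Let $x_i$ be an integer nearest to $(\lambda-a_i)/b_i$. Since $0\le a_i<b_i\le2\Pi<\lambda<4\Pi$ and $b_i\ge4$, we have $0\le x_i\le\Pi$. Thus $x_0=R-\sum_{i\ge1}x_i$ is nonnegative, and (6.2) gives $F(x)\le\Gamma$. □

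By the equivalence in Subsection 2.1, the integer version of (*SRA*), and hence of every problem listed there, is NP-hard for $k=1$.

### 6.2. Two tractable cases

The reduction uses an exponentially large budget and many different positive coefficients $b_i$. If the budget is polynomially bounded, or if these coefficients are all equal, the problem is tractable again.

**Theorem 6.3.** *Let $r$ be integer valued, and allow the floor operation. The integer version of (IQ) is solvable in $2^k(n+R)^{O(1)}$ operations. If all positive $b_j$ are equal, it is solvable in $2^kn^{O(1)}$ operations.*

**Proof.** For $i\in C$, replace $f_i$ by its linear interpolation at the integers. The interpolated function is convex, with slopes in $[L,U]$. For $b_i>0$, its capacity $c_i(\lambda)$ is $\lfloor(\lambda-a_i)/b_i+\frac12\rfloor$ truncated to $[0,R]$. Section 3, formula (4.2) and the correctness proof of Procedure **Chain** all apply to the interpolated problem.

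Each convex problem in the procedure now has an integer optimum. Indeed, its objective is affine on a unit integer box containing an optimum, and this box meets the base polytope in an integral polytope. We may therefore solve these problems in integers, by Proposition 2.1(i). The output $\bar x$ is then an integer minimizer of the interpolated objective, so it is an integer optimum of the original one.

It remains to implement Step 2. By (4.2), $\kappa_J$ is now a step function with at most $y^J(C)\le R$ jumps. Listing these jumps gives the first bound.

Suppose now that every positive $b_i$ equals $b$. Then we keep $\kappa_J$ in the form (4.2), without listing its jumps. The $O(n)$ numbers $a_i$, $a_i+b_iy_i^J$ and $a_i+b_iy_i^{J+j}$, $i\in C$, divide $[L,U]$ into intervals. Inside one such interval $[\lambda_0,\lambda_1]$, every term of (4.2) for $J$ or $J+j$ is either constant or equal to $\lfloor(\lambda-a_i)/b+\frac12\rfloor$. There the step function $\psi=\kappa_{J+j}-\kappa_J$ satisfies $\psi(\lambda+b)=\psi(\lambda)+\delta$ for a constant $\delta$, and it has at most $n$ jumps in each period of length $b$.

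Scan the last, incomplete period directly. On the complete periods write $\tau=\lambda_0+\ell b+\theta$, with $\ell$ an integer and $0\le\theta\le b$. Then
$$\int_{\lambda_0}^{\tau}\psi=\ell\int_{\lambda_0}^{\lambda_0+b}\psi+\tfrac12\delta b\,\ell(\ell-1)+\delta\ell\theta+\int_{\lambda_0}^{\lambda_0+\theta}\psi .$$
The jumps divide the range of $\theta$ into at most $n+1$ subintervals. On each of them, $g_{J,j}$ is a quadratic polynomial in $(\ell,\theta)$ that is strictly convex in $\theta$. The best $\theta$ is thus an affine function of $\ell$, truncated to the subinterval. Substituting it leaves a function of $\ell$ with at most three quadratic pieces. This function is minimized over the allowed integers with a constant number of operations, including floors. Each arc length therefore takes $n^{O(1)}$ operations. □

## 7. Concluding remarks

For continuous allocation over submodular constraints, the exponential part of the complexity is governed by the number of concave terms alone. Any number of convex terms can be added at polynomial cost. Moreover, the solutions $y^J$ do not depend on the concave costs. After these solutions have been computed and their breakpoints sorted, a new set of concave costs on $K$ requires only $O(2^kkn)$ operations and one convex problem.

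Two questions are not settled here. The lower bound of Theorem 5.2 uses a network that is not a tree, and we do not claim that the base $2$ is best for (*Tree*) or its special cases. For integer variables, Theorems 6.2 and 6.3 leave open the case in which the positive coefficients take a fixed number of distinct values greater than one.
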